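\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{A Newton method that solves monotone polynomial generalized equations in $\widetilde O(n^{1/3})$ steps per digit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized equation $F(x)+T(x)\ni 0$ in $\R^n$, where $F$ is a monotone polynomial map of degree at most $d$ and $T$ is any maximal monotone operator. The theorems of Kantorovich and Smale require a starting point that passes a smallness test. We show that, for strictly monotone $F$, a Newton-type method halves an upper bound on the error, from any starting point, by solving $d^{O(1)}n^{1/3}\log^2(2n)$ linear generalized equations. This count involves no Lipschitz constant, no condition number and no property of $T$. The exponent falls to $1/4$ for cubic maps and to $1/5$ for convex quartic objectives. Exponents of this size were known for $\ell_p$ regression and closely related structured problems. In particular, a convex polynomial of fixed degree with $N$ monomials can be minimized in $\widetilde O((N+n^{\omega})n^{1/3})$ arithmetic operations per digit, against $\widetilde O((N+n^2)n)$ for cutting-plane methods. The proof constructs a scalar product in which a Gaussian average of $F$ satisfies a majorant condition at every point.
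\end{abstract}

\section{Introduction}\label{sec:int}
This paper deals with the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni 0,
\end{equation}
in which $F:\R^n\to\R^n$ is a monotone polynomial map and $T:\R^n\rightrightarrows\R^n$ is maximal monotone. For $T\equiv\{0\}$ it is a system of polynomial equations, and for a normal cone $T$ it is a variational inequality or a complementarity problem. For $F=\nabla f$ and $T=\partial\psi$ it describes the minimizers of $f+\psi$, with $f$ a convex polynomial and $\psi$ a proper closed convex function.

Newton's method, in the form due to N.~H. Josephy \cite{Josephy}, linearizes $F$ and keeps $T$:
\begin{equation}\label{eq:newton}
F(y)+F'(y)(y^+-y)+T(y^+)\ni 0 .
\end{equation}
We measure the work of a method by the number of linear generalized equations that it solves.

L.~V. Kantorovich \cite{Kantorovich} and S. Smale \cite{Smale} gave tests on the starting point that guarantee fast convergence for equations. For monotone generalized equations see L.~U. Uko \cite{Uko}. G.~N. Silva \cite{Silva} derived both tests for \eqref{eq:ge} from the majorant condition of \cite{FerreiraSvaiter}, with thresholds that do not depend on $T$. In his version of Smale's test, the symmetric part of $F'(x_0)$ must be positive definite. In addition, the product $\alpha$ of the first step length and a bound on the higher derivatives must not exceed $3-2\sqrt2$.

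Such a test says nothing when $\alpha$ is large, and it may fail at every point. For instance,
\begin{equation}\label{eq:example}
F(x_1,x_2)=(x_1^3/3,\;x_2-x_1^2)\qquad\text{has}\qquad \langle F'(x)h,h\rangle=(x_1h_1-h_2)^2 ,
\end{equation}
so $F$ is strictly monotone although the symmetric part of $F'$ is singular everywhere. On the other hand, $\alpha$ depends on a scalar product, which we are free to choose. We ask how good a majorant condition can be manufactured for an arbitrary monotone polynomial, and what it then costs to solve \eqref{eq:ge} from an arbitrary point.

Global second-order methods for monotone problems, from \cite{MS12} to recent accelerated ones such as \cite{Accel}, have bounds that grow like a power of $1/\varepsilon$ or of a condition number. Cutting-plane methods avoid this, but they take on the order of $n$ iterations per digit \cite{JLSW}. L. Slot, D. Steurer and M. Wiedmer \cite{SSW} used the ellipsoid method to prove that convex polynomials can be minimized in polynomial time.

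Smaller iteration counts are known for special structures. Interior-point methods give about $\sqrt n$ when a suitable barrier is available \cite{NN}. For $\ell_p$ regression with even $p$, where $F(x)=(x_i^{p-1})_i$ and $T$ is the normal cone of an affine subspace, the count $n^{1/2-1/p}$ of \cite{BCLL} was lowered to $n^{(p-2)/(3p-2)}$ in \cite{AKPS}; see also \cite{JLS}. This exponent equals $1/5$ for $p=4$ and tends to $1/3$. B. Bullins \cite{Bullins} obtained $n^{1/5}$ for convex quartics whose leading form is $\|Ax\|_4^4$. Yu. Nesterov \cite{Nesterov} obtained linear rates for convex quartics in terms of a condition number.

We prove that no such structure is needed. The exponent $1/3$ holds for every monotone polynomial map, gradient or not, and for every $T$, with polynomial dependence on the degree. The exponent $1/5$ holds for every convex quartic. To our knowledge these bounds are new even for the unconstrained minimization of a convex polynomial.

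The proof has two new ingredients. The first is that $\langle F(x)-F(y),x-y\rangle$ satisfies the triangle inequality up to a factor $d^{O(1)}$, in every dimension. For gradients, properties of this kind are familiar from the Monge--Amp\`ere equation \cite{AFT}, but here there is no convex potential to work with. The second is a rational matrix iteration that fits a Gaussian distribution to the balls of this quasi-distance. Its output plays the part that Lewis's ellipsoid \cite{Lewis} plays for $\ell_p$ regression in \cite{JLS}.

The other ingredients are adapted from earlier work, and we prove them in the form we need. Our majorant condition is the quasi-self-concordance of \cite{Bach}, imposed on the symmetric part of the derivative. Stability of the Hessian of a Gaussian average is used in \cite{JST}. The exponent $2/3$ in Proposition~\ref{pr:accel} is that of ball acceleration \cite{Ball}, which goes with Gaussian averaging to give the low-accuracy bound $n^{1/3}\varepsilon^{-2/3}$ of \cite{BJLLS,JST}. Anchoring goes back to \cite{Halpern}. For monotone equations, acceleration, Newton continuation and estimates of $F''$ through monotonicity appear in \cite{Accel}.

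Section~\ref{sec:pre} fixes notation and recalls some polynomial inequalities. Section~\ref{sec:main} states the main theorem. The scalar product is built in Section~\ref{sec:basic}, Newton's method under the resulting majorant condition is studied in Section~\ref{sec:newton}, and the theorem is proved in Section~\ref{sec:conv}. Section~\ref{sec:special} treats low degrees and maps that are not strictly monotone, and Section~\ref{sec:final} lists open questions.

\section{Preliminaries}\label{sec:pre}
Throughout, $d\ge3$ is an integer and all polynomial maps have degree at most $d$. The letter $c$ denotes absolute constants, which can be read off from the proofs. For $b\ge 0$, we write $a\lesssim b$ if $a\le d^{c}b$. The closed ball is $B[x,r]$. For a square matrix $A$ we put $\widehat A=(A+A^{\top})/2$, $A[u,v]=\langle Au,v\rangle$ and $A[u]=A[u,u]$.

For a monotone polynomial map $G$ let
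$$
S_G(x):=\widehat{G'(x)}\succeq0,\qquad D_G(x,y):=\langle G(x)-G(y),x-y\rangle=\int_0^1S_G(x+t(y-x))[y-x]\,dt .
$$
The map is \emph{strictly monotone} if $D_G(x,y)>0$ for $x\ne y$. We abbreviate $D=D_F$, and we call $C(x,\delta):=\{h: D(x,x+h)\le\delta\}$ a \emph{section} of $F$.

For $\Sigma\succ0$ and a centered Gaussian vector $\xi$ with covariance $\Sigma$, put $F_\Sigma(x):=\E F(x+\xi)$. This is a monotone polynomial map, and it is strictly monotone if $F$ is. Gaussian integration by parts gives
\begin{equation}\label{eq:Phi}
\Phi(x,\Sigma):=\E D(x,x+\xi)=\E\langle F(x+\xi),\xi\rangle=\tr\big(\Sigma\, S_{F_\Sigma}(x)\big).
\end{equation}

\begin{definition}
A \emph{Newton step} is the solution of one problem $b+Ay+T(y)\ni0$ with $\widehat A\succ0$. A \emph{metric update} at $x$ replaces $\Sigma$ by
\begin{equation}\label{eq:update}
\Sigma^+:=B\Sigma B^{\top},\qquad B:=(1-\eta)I+\eta\Big(I+\frac{n}{\eta\,\Phi(x,\Sigma)}\,\Sigma\, S_{F_\Sigma}(x)\Big)^{-1},
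\end{equation}
where $\eta=d^{-c}$ is fixed in Lemma~\ref{le:descent}.
\end{definition}

These notions are invariant under a change of variables $x=Px'$, which replaces $F$ and $T$ by $P^{\top}F(P\,\cdot)$ and $P^{\top}T(P\,\cdot)$. We may therefore treat any scalar product as the standard one.

\begin{lemma}\label{le:poly}
Let $\nu:=6(d+1)^2$. Let $\Omega$ be the interval $[0,1]$ or the triangle $\{(s,t):s,t\ge0,\ s+t\le1\}$. Let $q$ be a real polynomial of degree at most $d+1$, and let $m:=\max_\Omega|q|$.
\begin{enumerate}
\item[(a)] The derivatives of $q$ of order $j$ in unit directions are bounded by $\nu^jm$ on $\Omega$. Hence $|q|\le e\,m$ within distance $1/\nu$ of $\Omega$.
\item[(b)] If $q\ge0$ on the whole line or plane, then $\|\nabla q\|\le2\nu\sqrt{mq}$ on $\Omega$.
\item[(c)] If $\Omega=[0,1]$ and $q\ge0$ on $\Omega$, then $m\le2\nu\int_0^1q$.
\item[(d)] If $\Omega=[0,1]$, then $|q(t)|\le(4t)^{d+1}m$ for $t\ge1$.
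\end{enumerate}
\end{lemma}
\begin{proof}
On a convex body of minimal width $w$, a polynomial of degree $k$ satisfies Markov's inequality $\max\|\nabla q\|\le(4k^2/w)\max|q|$; see \cite{Wilhelmsen}. Iterating it and using Taylor's formula gives (a).

For (b), let $z\in\Omega$; the case $q(z)=0$ is clear. If $\|u\|=1$ and $0\le t\le1/\nu$, then (a) gives $0\le q(z-tu)\le q(z)-t\,\partial_uq(z)+m\nu^2t^2$. Take $t=\nu^{-1}\sqrt{q(z)/m}$.

Item (c) holds because $q$ is $\nu m$-Lipschitz on $\Omega$; a bound of this type is applied to convex polynomials in \cite{ACZ}. Item (d) follows from Chebyshev's inequality $|q(t)|\le m\,T_{d+1}(2t-1)$, where $T_{d+1}$ is the Chebyshev polynomial; see \cite{BE}.
\end{proof}

Since $t\mapsto\langle F(x+th)-F(x),h\rangle$ is nondecreasing, and by item (d),
\begin{equation}\label{eq:scale}
D(x,x+th)\le t\,D(x,x+h)\ \ (0\le t\le1),\qquad D(x,x+th)\le(4t)^{d+1}D(x,x+h)\ \ (t\ge1).
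\end{equation}
Consequently
\begin{equation}\label{eq:sections}
\tfrac14\,t^{1/(d+1)}\,C(x,\delta)\subset C(x,t\delta)\subset t\,C(x,\delta),\qquad t\ge1 .
\end{equation}

\begin{lemma}\label{le:exist}
If $G$ is a strictly monotone polynomial map, then its sections are bounded and $G(x)+T(x)\ni0$ has exactly one solution.
\end{lemma}
\begin{proof}
Fix $y$. For each unit vector $h$, the polynomial $t\mapsto\langle G(y+th)-G(y),h\rangle$ increases to $+\infty$. By compactness of the sphere it does so uniformly in $h$. Thus $D_G(y,x)/\|x-y\|\to\infty$ as $\|x\|\to\infty$, and the sections are bounded. Taking $y\in\operatorname{dom}T$, we see that $\operatorname{dist}(0,G(x)+T(x))\to\infty$ as $\|x\|\to\infty$. The operator $G+T$ is maximal monotone, and a maximal monotone operator with this property is onto \cite[Chapters 21 and 25]{BC}. Uniqueness follows from strict monotonicity.
\end{proof}

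\section{Global analysis of Newton's method}\label{sec:main}
Our method applies the iteration \eqref{eq:newton} to Gaussian averages of $F$ with proximal terms added. The main result is the following.

\begin{theorem}\label{th:main}
Let $F:\R^n\to\R^n$ be a strictly monotone polynomial map of degree at most $d$, let $T$ be maximal monotone, and let $x_*$ be the unique solution of \eqref{eq:ge}. Let $x_0\in\R^n$ be arbitrary, and let $\delta_0,r>0$ be given numbers such that $D(x_0,x_*)\le\delta_0$ and $C(x_0,\delta_0)\subset B[0,r]$. Then the method of Section~\ref{sec:conv} generates points $x_k$ with
\begin{equation}\label{eq:rate}
\langle F(x_k)-F(x_*),x_k-x_*\rangle\le2^{-k}\delta_0,\qquad \|x_k-x_*\|\le d^{c}\,r\,2^{-k/(d+1)},\qquad k=0,1,\ldots.
\end{equation}
Passing from $x_k$ to $x_{k+1}$ takes at most
$$
d^{c}\,n^{1/3}\log^2(2n)
$$
Newton steps and at most $d^c$ metric updates. The initialization takes no Newton step and at most $d^c\big(1+\log_+(\Phi(x_0,r^2I/n)/\delta_0)\big)$ metric updates.
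\end{theorem}

\begin{remark}
Suitable $\delta_0$ and $r$ always exist by Lemma~\ref{le:exist}, and overestimating them costs only logarithmically. The conditioning of $F$ affects only the initialization, which does not involve $T$. The theorem covers the map \eqref{eq:example}.
\end{remark}

\begin{remark}\label{re:cost}
No sampling is needed. By Wick's formula, the Gaussian average of a monomial is a finite sum of products of coordinates of $x$ and entries of $\Sigma$. If $d$ is fixed and $F$ has $N$ monomials, then $F_\Sigma(x)$ and $F_\Sigma'(x)$ cost $O(N+n^2)$ operations, as $F(x)$ and $F'(x)$ do.
\end{remark}

{\it The hypotheses of Theorem~\ref{th:main} are in force for the rest of this section.}

\subsection{Basic results}\label{sec:basic}
We first show that the values of $D_G$ on two sides of a triangle control $S_G$ on the whole triangle.

\begin{lemma}\label{le:triangle}
Let $G$ be a monotone polynomial map, let $x,u,v\in\R^n$, and put $b:=D_G(x,x+u)+D_G(x,x+v)$. Then
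$$
S_G(z)[u]+S_G(z)[v]\lesssim b\qquad\text{for all } z\in\operatorname{conv}\{x,x+u,x+v\}.
$$
\end{lemma}
\begin{proof}
Define a monotone polynomial map $\Gamma=(U,V)$ of the plane by
$$
U(s,t)=\langle G(x+su+tv),u\rangle,\qquad V(s,t)=\langle G(x+su+tv),v\rangle .
$$
Its partial derivatives satisfy
\begin{equation}\label{eq:plane}
U_s=S_G[u]\ge0,\qquad V_t=S_G[v]\ge0,\qquad |U_t+V_s|\le2\sqrt{U_sV_t}.
\end{equation}
Subtracting a constant and a skew-symmetric linear map from $\Gamma$ preserves monotonicity and \eqref{eq:plane}. So we may assume that $\Gamma(0)=0$ and $U_t(0)=V_s(0)$. Let $\Omega$ be the triangle of Lemma~\ref{le:poly} and let $M:=\max_\Omega(U_s+V_t)$. It suffices to prove $M\lesssim\sqrt{bM}$.

We begin by bounding $\Gamma$ at the vertices. We have $\int_0^1U_s(s,0)\,ds=D_G(x,x+u)\le b$. By Lemma~\ref{le:poly}(c), $U_s\lesssim b$ on the side $t=0$. On this side, \eqref{eq:plane} and Lemma~\ref{le:poly}(b) applied to $U_s$ give
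$$
|U_t+V_s|\lesssim\sqrt{bM},\qquad |U_{st}|\lesssim\sqrt{bM}.
$$
The first bound and $U_t(0)=V_s(0)$ give $|U_t(0)|\lesssim\sqrt{bM}$. Integrating the second gives $|U_t|\lesssim\sqrt{bM}$ on the whole side, and then $|V_s|\lesssim\sqrt{bM}$ there. Hence $|V(1,0)|\lesssim\sqrt{bM}$. Also $0\le U(1,0)\le\min\{b,M\}$. The side $s=0$ is treated in the same way. So the largest value $\beta$ of $\|\Gamma\|$ at a vertex satisfies $\beta\lesssim\sqrt{bM}$.

Next we bound $m:=\max_\Omega\|\Gamma\|$. Put $\rho=1/(6\nu)$ and suppose that $B[z,\rho]\subset\Omega$. For each vertex $w$, monotonicity gives
$$
\langle\Gamma(z),w-z\rangle\le\langle\Gamma(w),w-z\rangle\le\sqrt2\,\beta .
$$
The left side is affine in $w$, so it is at most $\sqrt2\beta$ for all $w\in\Omega$. Therefore $\|\Gamma(z)\|\le\sqrt2\beta/\rho$. Every point of $\Omega$ is within $3\rho$ of such a $z$, as one sees by moving it toward the incenter. By Lemma~\ref{le:poly}(a), $\Gamma$ is $\nu m$-Lipschitz on $\Omega$. Thus $m\le\sqrt2\beta/\rho+m/2$, and $M\le2\nu m\lesssim\beta\lesssim\sqrt{bM}$.
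\end{proof}

\begin{corollary}\label{co:quasi}
For every monotone polynomial map $G$, all $x,y,z,v\in\R^n$ and $0\le\theta\le1/\nu$,
\begin{align}
D_G(y,z)&\lesssim D_G(x,y)+D_G(x,z),\label{eq:quasi}\\
D_G\big(x,(y+z)/2\big)&\lesssim D_G(x,y)+D_G(x,z),\label{eq:mid}\\
D_G(y,y+\theta v)&\lesssim\theta^2\big(D_G(x,y)+D_G(x,x+v)\big).\label{eq:transl}
\end{align}
\end{corollary}
\begin{proof}
For the first two inequalities take $u=y-x$ and $v=z-x$ in Lemma~\ref{le:triangle}, and integrate $S_G[u\pm v]\le2S_G[u]+2S_G[v]$ along the segment in question. For the third, apply Lemma~\ref{le:poly}(a) to $(s,t)\mapsto S_G(x+s(y-x)+tv)[v]$. It extends the bound of Lemma~\ref{le:triangle} to the points $(1,t)$ with $0\le t\le\theta$.
\end{proof}

Taking $u=\xi$ and $z=x+\xi$ in Lemma~\ref{le:triangle} and averaging, we also obtain
\begin{equation}\label{eq:W}
S_{F_\Sigma}(x)[h]\lesssim\Phi(x,\Sigma)+D(x,x+h).
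\end{equation}
The next lemma shows that averaging produces a majorant condition at every point, with a constant that depends only on the degree.

\begin{lemma}\label{le:smooth}
For all $y,u,v\in\R^n$ we have $\big|\partial_uS_{F_\Sigma}(y)[v]\big|\le2\sqrt d\;\Sigma^{-1}[u]^{1/2}\,S_{F_\Sigma}(y)[v]$.
\end{lemma}
\begin{proof}
We may assume that $\Sigma=I$ and $\|u\|=1$. Write $\xi=gu+\xi'$, with $g$ standard normal and independent of $\xi'\perp u$. The polynomial $q(t):=\E S_F(y+tu+\xi')[v]$ is nonnegative and has degree less than $d$. Moreover
$$
S_{F_\Sigma}(y)[v]=\E q(g),\qquad \partial_uS_{F_\Sigma}(y)[v]=\E q'(g)=\E\, g\,q(g).
$$
The Gauss--Hermite rule with $d$ nodes computes $\E q(g)$ and $\E\,g\,q(g)$ exactly and has positive weights. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{d-1}$. So they lie in $[-2\sqrt d,2\sqrt d]$, and the claim follows.
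\end{proof}

We now need a covariance that meets two opposite demands. It must be small enough that averaging changes the problem little. It must also be large enough that the solution is not far away in the norm $\Sigma^{-1}[\cdot]^{1/2}$. Metric updates achieve both.

\begin{lemma}\label{le:descent}
There is a choice $\eta=d^{-c}\le1/5$ for which every metric update satisfies
$$
\Phi(x,\Sigma^+)\le(1-\eta/2)\,\Phi(x,\Sigma),\qquad (\Sigma^+)^{-1}\preceq\Sigma^{-1}+\frac{3n}{\Phi(x,\Sigma)}\,S_{F_\Sigma}(x).
$$
\end{lemma}
\begin{proof}
We may assume that $\Sigma=I$. Put $W=S_{F_\Sigma}(x)$, $\Phi=\tr W>0$ and $Q=(I+nW/(\eta\Phi))^{-1}$. Diagonalizing $W$ shows that
$$
0\prec Q\preceq I,\qquad \tr(QW)\le\eta\Phi,\qquad I-Q\preceq nW/(\eta\Phi).
$$
We have $\Sigma^+=(I-\eta(I-Q))^2$, and $(1-t)^{-2}\le1+3t$ on $[0,1/5]$. This proves the second assertion.

For the first, let $\varphi(h):=D(x,x+h)$. The implied constants below do not depend on $\eta$. Let $0\preceq A\preceq I$, and let $\xi'$ be an independent copy of $\xi$. Then $A\xi$ is the midpoint of the two standard Gaussian vectors $A\xi\pm(I-A^2)^{1/2}\xi'$. So \eqref{eq:mid} gives
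\begin{equation}\label{eq:contraction}
\E\varphi(A\xi)\lesssim\Phi .
\end{equation}

We claim that every orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:proj}
\E\langle\nabla\varphi(\xi),\Pi\xi\rangle\lesssim\sqrt{b\,\Phi},\qquad\text{where } b:=\tr(\Pi W)\le\Phi .
\end{equation}
To see this, put $\xi_1=\xi-\Pi\xi$ and $\xi_2=\Pi\xi$, and define
$$
U(s,t)=\E\langle F(x+s\xi_1+t\xi_2),\xi_1\rangle,\qquad V(s,t)=\E\langle F(x+s\xi_1+t\xi_2),\xi_2\rangle .
$$
Then $(U,V)$ is a monotone polynomial map and $sU+tV=\E\varphi(s\xi_1+t\xi_2)$. Since $\xi_1$ and $\xi_2$ are independent and centered, $U(0,t)=V(s,0)=0$. Hence $U\ge0$ where $s\ge0$, and $V\ge0$ where $t\ge0$. Integration by parts gives $V(1,1)=b$ and $U(1,1)=\Phi-b$. By Lemma~\ref{le:poly}(c),
$$
0\le V_t(1,1)\lesssim b,\qquad 0\le U_s(1,1)\lesssim\Phi .
$$
The polynomial $V(\cdot,1)$ is nonnegative on $\R$. On $[0,1]$ it is at most $\E\varphi(s\xi_1+\xi_2)\lesssim\Phi$, by \eqref{eq:contraction}. So Lemma~\ref{le:poly}(b) gives $|V_s(1,1)|\lesssim\sqrt{b\Phi}$. From $|U_t+V_s|\le2\sqrt{U_sV_t}$ we get $|U_t(1,1)|\lesssim\sqrt{b\Phi}$. The left side of \eqref{eq:proj} is $\partial_t(sU+tV)=U_t+V+V_t$ evaluated at $(1,1)$, which proves the claim.

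Write $Q=\int_0^1\Pi_t\,dt$, where $\Pi_t$ is the spectral projection of $Q$ for the eigenvalues greater than $t$. By \eqref{eq:proj} and Jensen's inequality,
$$
\E\langle\nabla\varphi(\xi),Q\xi\rangle\lesssim\sqrt{\tr(QW)\,\Phi}\le\sqrt\eta\,\Phi .
$$
Now consider the polynomial $g(s):=\E\varphi(\xi-s(I-Q)\xi)$. It has $g(0)=\Phi$ and $g(\eta)=\Phi(x,\Sigma^+)$. Since $\langle\nabla\varphi(h),h\rangle=\varphi(h)+S_F(x+h)[h]\ge\varphi(h)$, we have $g'(0)\le-\Phi+d^c\sqrt\eta\,\Phi$. By \eqref{eq:contraction} and Lemma~\ref{le:poly}(a), $|g''|\lesssim\Phi$ on $[0,1]$. Therefore $g(\eta)\le(1-\eta+d^c\eta^{3/2})\Phi$, and it remains to choose $\eta$ with $d^c\sqrt\eta\le1/2$.
\end{proof}

\begin{proposition}\label{pr:metric}
Suppose that $\Sigma_0^{-1}[h]\le n$ for all $h\in C(x,\delta)$. Apply metric updates at $x$, starting from $\Sigma_0$, until $\Phi(x,\Sigma)\le\delta$. The number of updates is $\lesssim1+\log_+(\Phi(x,\Sigma_0)/\delta)$. With an absolute constant $c_1$, the final matrix satisfies
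\begin{equation}\label{eq:adapted}
\Phi(x,\Sigma)\le\delta,\qquad \Sigma^{-1}[h]\le d^{c_1}n\quad\text{for all }h\in C(x,\delta).
\end{equation}
\end{proposition}
\begin{proof}
The number $J$ of updates is bounded by Lemma~\ref{le:descent}. Let $\Phi_j$ and $W_j$ be the values of $\Phi(x,\Sigma)$ and $S_{F_\Sigma}(x)$ after $j$ updates. For $j<J$ we have $\delta/\Phi_j\le(1-\eta/2)^{J-1-j}$.

Let $h\in C(x,\delta)$ and $t_j=\frac14(\Phi_j/\delta)^{1/(d+1)}$. By \eqref{eq:sections}, $t_jh\in C(x,\Phi_j)$, so \eqref{eq:W} gives $W_j[t_jh]\lesssim\Phi_j$. The second assertion of Lemma~\ref{le:descent} now yields
$$
\Sigma^{-1}[h]\le n+3n\sum_{j<J}\frac{W_j[h]}{\Phi_j}\lesssim n+n\sum_{i\ge0}(1-\eta/2)^{2i/(d+1)}\lesssim n .\qedhere
$$
\end{proof}

We call $\Sigma$ \emph{adapted} to $(x,\delta)$ if \eqref{eq:adapted} holds. The factor $n$ there cannot be improved, even for $F(x)=x$.

\subsection{Newton's method under a majorant condition on the symmetric part}\label{sec:newton}
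In this subsection $G$ is a monotone polynomial map, $S=S_G$, and $\bar x$ solves $G(x)+T(x)\ni0$. We are given a point $a$, a number $R>0$ with $\|a-\bar x\|\le R$, an integer $K\ge2$ and numbers $\Lambda\ge\kappa>0$. We put $\gamma:=K^{3/2}/R$ and assume:
\begin{itemize}
\item[{\bf h1)}] $|\partial_uS(y)[v]|\le\gamma\|u\|\,\big(S(y)[v]+\kappa\|v\|^2\big)$ for all $y,u,v\in\R^n$;
\item[{\bf h2)}] $S(y)\preceq\Lambda I$ for all $y\in B[a,40R]$.
\end{itemize}
We also set
$$
\ell:=\log(2K\Lambda/\kappa),\qquad \sigma_0:=10^5K^3\Lambda,\qquad \tau:=\frac{\kappa R}{\Lambda K^4}.
$$
For $\sigma\ge\kappa$ let $H_\sigma:=S+\sigma I$. Condition {\bf h1} implies
\begin{equation}\label{eq:stable}
|\partial_uS[v,w]|\le\gamma\|u\|\,H_\sigma[v]^{1/2}H_\sigma[w]^{1/2},\qquad H_\sigma(y')\preceq e^{\gamma\|y'-y\|}H_\sigma(y).
\end{equation}
No assumption on the skew part of $G'$ is needed, because of the classical identity behind Korn's inequality:
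\begin{equation}\label{eq:korn}
\langle G''(y)[u,v],w\rangle=\partial_uS(y)[v,w]+\partial_vS(y)[u,w]-\partial_wS(y)[u,v].
\end{equation}
In particular $\|G''\|\le6\gamma\Lambda$ on $B[a,40R]$. So the linearization error $E(y,y'):=G(y')-G(y)-G'(y)(y'-y)$ satisfies
\begin{equation}\label{eq:crude}
\|E(y,y')\|\le3\gamma\Lambda\|y'-y\|^2,\qquad y,y'\in B[a,40R].
\end{equation}

\begin{lemma}\label{le:local}
Let $\sigma\ge\kappa$ and $b\in\R^n$, and let $p$ solve $G(p)+\sigma p+b+T(p)\ni0$. Put $\|h\|_\sigma:=(H_\sigma(p)[h]/\sigma)^{1/2}\ge\|h\|$. The Newton iterate $y^+$ of any point $y$ for this problem satisfies $\|y^+-p\|\le\|E(y,p)\|/\sigma$. If $\gamma\|y-p\|_\sigma\le1/10$, then
$$
\|y^+-p\|_\sigma\le2\gamma\|y-p\|_\sigma^2 .
$$
\end{lemma}
\begin{proof}
Put $h=y-p$ and $h^+=y^+-p$. As in \cite{Silva}, monotonicity of $T$ gives $H_\sigma(y)[h^+]\le\langle E(y,p),h^+\rangle$. This proves the first claim.

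If $\gamma\|h\|_\sigma\le1/10$, then $e^{-1/10}H_\sigma(p)\preceq H_\sigma\preceq e^{1/10}H_\sigma(p)$ on the segment $[y,p]$. By \eqref{eq:stable} and \eqref{eq:korn}, on this segment $|\langle G''[h,h],h^+\rangle|\le3e^{1/10}\gamma\sigma\|h\|_\sigma^2\|h^+\|_\sigma$. Taylor's formula gives $\|h^+\|_\sigma\le\frac32e^{1/5}\gamma\|h\|_\sigma^2$, and $\frac32e^{1/5}<2$.
\end{proof}

The next lemma computes a proximal point at a cost that is linear in the error of an initial guess. That error need not be known.

\begin{lemma}\label{le:cont}
Let $\lambda\ge\kappa$ and $v\in\R^n$, and let $p$ solve $G(p)+\lambda(p-v)+T(p)\ni0$. Let a point $z$ be given, and suppose that $z,p\in B[\bar x,10R]$. Then $O(\ell\,(1+\gamma\|z-p\|))$ Newton steps produce $w$ and $u\in G(w)+T(w)$ with
$$
\|u+\lambda(w-v)\|\le\lambda\tau,\qquad\text{and hence}\qquad\|w-p\|\le\tau .
$$
If $\lambda\ge\sigma_0$, then $O(\ell)$ steps suffice.
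\end{lemma}
\begin{proof}
Let $\rho=\|z-p\|\le20R$. For $\sigma\ge\lambda$ put $G^\sigma(y)=G(y)+\lambda(y-v)+(\sigma-\lambda)(y-z)$. Let $p_\sigma$ be the zero of $G^\sigma+T$, and let $\|\cdot\|_\sigma$ be the corresponding norm of Lemma~\ref{le:local}. Monotonicity of $G^\lambda+T$ gives $\langle p_\sigma-z,p_\sigma-p\rangle\le0$, so $\|p_\sigma-z\|\le\rho$. We maintain a pair $(y,\sigma)$ with
\begin{equation}\label{eq:inv}
\gamma\|y-p_\sigma\|_\sigma\le1/40 .
\end{equation}

To start, take $\sigma=\max\{\lambda,\sigma_0\}$, and let $y$ be the Newton iterate of $z$ for $G^\sigma+T$. By {\bf h2}, $\|\cdot\|_\sigma\le\sqrt2\|\cdot\|$. Lemma~\ref{le:local} and \eqref{eq:crude} give $\gamma\|y-p_\sigma\|_\sigma\le3\sqrt2\,\gamma^2\Lambda\rho^2/\sigma_0\le1/40$.

While $\sigma>\lambda$, put
$$
\beta=\frac1{40(1+\gamma\|y-z\|)},\qquad \sigma'=\max\Big\{\lambda,\frac{\sigma}{1+\beta}\Big\},\qquad h=p_{\sigma'}-p_\sigma .
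$$
By \eqref{eq:inv}, $\beta\|p_\sigma-z\|\le1/(40\gamma)$. Since $(\sigma'-\sigma)(p_\sigma-z)\in(G^{\sigma'}+T)(p_\sigma)$, monotonicity of $T$ gives
$$
\int_0^1H_{\sigma'}(p_\sigma+th)[h]\,dt\le(\sigma-\sigma')\|p_\sigma-z\|\,\|h\|\le\frac{\sigma'\|h\|}{40\gamma}.
$$
Hence $\gamma\|h\|\le1/40$. By \eqref{eq:stable} it follows that $\gamma\|h\|_{\sigma'}\le e^{1/80}/40$ and $\|\cdot\|_{\sigma'}^2\le e^{1/40}(1+\beta)\|\cdot\|_\sigma^2$. Therefore $\gamma\|y-p_{\sigma'}\|_{\sigma'}\le1/10$, and one Newton step restores \eqref{eq:inv} for $\sigma'$. As $\beta\ge1/(40(2+\gamma\rho))$, we reach $\sigma=\lambda$ after $O(\ell(1+\gamma\rho))$ steps. This phase is absent if $\lambda\ge\sigma_0$.

From then on each Newton step divides $\|y-p\|_\lambda$ by at least $20$. A step from $y$ to $w$ supplies an element of $T(w)$, and with it $u\in G(w)+T(w)$ such that $u+\lambda(w-v)=E(y,w)$. By \eqref{eq:crude}, this vector has norm at most $\kappa\tau\le\lambda\tau$ after $O(\ell)$ steps.
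\end{proof}

Good guesses come from extrapolating an anchored proximal sequence, whose second differences are small on average.

\begin{proposition}\label{pr:accel}
Under {\bf h1} and {\bf h2}, $O(K\ell^2)$ Newton steps produce a point $w$ with $D_G(w,\bar x)\lesssim\kappa R^2/K$.
\end{proposition}
\begin{proof}
Let $q=1-1/(2K+2)$ and $\mu_k=q^{k-m}\kappa/K$ for $0\le k\le m$. Here $m=O(K\ell)$ is the least integer for which $\mu_0\ge\sigma_0$. Define exact points $w_k$ by
\begin{equation}\label{eq:anchor}
-\mu_kr_k\in(G+T)(w_k),\qquad r_k:=w_k-a+Kh_k,\qquad h_k:=w_k-w_{k-1},
\end{equation}
with the convention $w_{-1}=w_0$. In the notation of Lemma~\ref{le:cont}, $w_0$ is the point $p$ for $\lambda=\mu_0$ and $v=a$. For $k\ge1$, $w_k$ is the point $p$ for $\lambda=(K+1)\mu_k\ge\kappa$ and $v=(a+Kw_{k-1})/(K+1)$. The map $v\mapsto p$ is nonexpansive and fixes $\bar x$. So $\|w_k-\bar x\|\le R$ and $\|w_k-a\|\le2R$ for all $k$.

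For $k\ge1$, monotonicity and \eqref{eq:anchor} give $\langle qr_k-r_{k-1},h_k\rangle\le0$. Since $q(K+1)=K+\frac12$, this means
$$
(K+\tfrac12)\|h_k\|^2-K\langle h_{k-1},h_k\rangle\le(1-q)\langle w_{k-1}-a,h_k\rangle\le\frac RK\|h_k\| .
$$
We draw two conclusions. First, induction from $h_0=0$ gives $\|h_k\|\le2R/K$. Hence $\|r_m\|\le4R$ and
\begin{equation}\label{eq:last}
D_G(w_m,\bar x)\le\mu_m\|r_m\|\,\|w_m-\bar x\|\le4\kappa R^2/K .
\end{equation}
Second, $K\langle h_k-h_{k-1},h_k\rangle\le R\|h_k\|/K-\|h_k\|^2/2\le R^2/(2K^2)$. That is, $\|h_k\|^2-\|h_{k-1}\|^2+\|h_k-h_{k-1}\|^2\le\gamma^{-2}$. Summing and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
\gamma\sum_{k=1}^m\|h_k-h_{k-1}\|\le m .
\end{equation}

We compute approximations $\tilde w_k$ by Lemma~\ref{le:cont}. For $\tilde w_0=\tilde w_{-1}$ we use $v=z=a$, which costs $O(\ell)$ steps because $\mu_0\ge\sigma_0$. For $k\ge1$ we use
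$$
v=\frac{a+K\tilde w_{k-1}}{K+1},\qquad z=2\tilde w_{k-1}-\tilde w_{k-2}.
$$
By induction $\|\tilde w_k-w_k\|\le(K+1)\tau\le\min\{R/4,1/\gamma\}$. So $z$ and the target $p$ stay in $B[\bar x,10R]$, and $\gamma\|z-p\|\le\gamma\|h_k-h_{k-1}\|+4$. By \eqref{eq:second}, the total number of steps is $O(m\ell)=O(K\ell^2)$.

Finally, $D_G(\tilde w_m,w_m)\le\Lambda(K+1)^2\tau^2\le\kappa R^2/K$. Together with \eqref{eq:last} and \eqref{eq:quasi}, this proves the assertion for $w=\tilde w_m$.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}
We now describe the method and prove Theorem~\ref{th:main}. The initialization applies Proposition~\ref{pr:metric} with $\Sigma_0=r^2I/n$, and returns a matrix adapted to $(x_0,\delta_0)$.

Suppose that $x=x_k$ and $\delta=2^{-k}\delta_0$ satisfy $D(x,x_*)\le\delta$, and that $\Sigma$ is adapted to $(x,\delta)$. Put
\begin{equation}\label{eq:M}
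M:=\Sigma^{-1}+\frac n\delta\,S_{F_\Sigma}(x).
\end{equation}
In Steps 1--3 we use coordinates in which $M=I$. By \eqref{eq:adapted} and \eqref{eq:W}, $\|h\|^2\lesssim n$ on $C(x,\delta)$. By \eqref{eq:sections},
\begin{equation}\label{eq:radius}
D(x,y)\lesssim\delta\quad\Longrightarrow\quad\|y-x\|\lesssim\sqrt n .
\end{equation}

\smallskip\noindent
\emph{Step 1: the effect of averaging.} Let $0<\theta\le1/\nu$ and $G:=F_{\theta^2\Sigma}$, and let $\bar x$ be the zero of $G+T$ given by Lemma~\ref{le:exist}. Until $\theta$ is fixed, the implied constants do not depend on it. Let $\xi$ have covariance $\Sigma$, and put $\Psi(y):=\E D(y,y+\theta\xi)$. By \eqref{eq:transl} and \eqref{eq:quasi},
\begin{equation}\label{eq:Psi}
\Psi(y)\lesssim\theta^2\big(D(x,y)+\delta\big)\lesssim\theta^2\big(D(y,x_*)+\delta\big).
\end{equation}
Since $\E\xi=0$ and $T$ is monotone,
$$
\E D(\bar x+\theta\xi,x_*)=\langle G(\bar x)-F(x_*),\bar x-x_*\rangle+\Psi(\bar x)\le\Psi(\bar x).
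$$
Also $\E D(y+\theta\xi,\bar x+\theta\xi)=D_G(y,\bar x)$. Apply \eqref{eq:quasi} along the chain $y$, $y+\theta\xi$, $\bar x+\theta\xi$, $x_*$, and take expectations:
$$
D(y,x_*)\lesssim\Psi(y)+D_G(y,\bar x)+\Psi(\bar x)\lesssim D_G(y,\bar x)+\theta^2\big(D(y,x_*)+D(\bar x,x_*)+\delta\big).
$$
If $\theta\le d^{-c}$ with $c$ large, we can absorb terms, first for $y=\bar x$ and then for every $y$. This gives
\begin{equation}\label{eq:transfer}
D(y,x_*)\lesssim D_G(y,\bar x)+\theta^2\delta,\qquad y\in\R^n .
\end{equation}
In particular $D(x,\bar x)\lesssim\delta$. By \eqref{eq:radius}, $\|x-\bar x\|\le R:=d^{c}\sqrt n$.

\smallskip\noindent
\emph{Step 2: the Newton steps.} We apply Proposition~\ref{pr:accel} with $a=x$ and
$$
\gamma_0:=2\sqrt d/\theta,\qquad K:=\lceil(\gamma_0R)^{2/3}\rceil,\qquad \kappa:=K\theta^2\delta/R^2,\qquad \Lambda:=\kappa+e\,(160\gamma_0R)^{d+1}\delta/\theta^2 .
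$$
Since $\Sigma^{-1}\preceq I$, Lemma~\ref{le:smooth} gives $|\partial_uS_G[v]|\le\gamma_0\|u\|S_G[v]$. As $\gamma_0\le K^{3/2}/R$, condition {\bf h1} holds.

By \eqref{eq:Phi} and \eqref{eq:scale}, $\theta^2\tr(\Sigma S_G(x))=\Psi(x)\le\delta$. So $S_G(x)\preceq(\delta/\theta^2)\Sigma^{-1}\preceq(\delta/\theta^2)I$. For unit vectors $u$ and $v$, the polynomial $t\mapsto S_G(x+tu/\gamma_0)[v]$ is therefore at most $e\delta/\theta^2$ on $[0,1]$. Lemma~\ref{le:poly}(d) now gives {\bf h2}.

Let $x_{k+1}$ be the point returned by Proposition~\ref{pr:accel}. Then $D_G(x_{k+1},\bar x)\lesssim\theta^2\delta$, and \eqref{eq:transfer} gives $D(x_{k+1},x_*)\lesssim\theta^2\delta$. We fix $\theta=d^{-c}$ so that
$$
D(x_{k+1},x_*)\le\delta/2 .
$$
With this choice $K\lesssim n^{1/3}$ and $\ell\lesssim\log(2n)$. So the number of Newton steps is $\lesssim n^{1/3}\log^2(2n)$.

\smallskip\noindent
\emph{Step 3: the next metric.} Let $h\in C(x_{k+1},\delta/2)$. By \eqref{eq:quasi}, both $D(x,x_{k+1})$ and $D(x,x_{k+1}+h)$ are $\lesssim\delta$. By \eqref{eq:radius}, $\Sigma^{-1}[h]\le\|h\|^2\le b^2n$ with $b=d^c$. Thus $\Sigma_0:=b^2\Sigma$ satisfies the hypothesis of Proposition~\ref{pr:metric} at $(x_{k+1},\delta/2)$. By \eqref{eq:scale} and \eqref{eq:Psi},
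$$
\Phi(x_{k+1},\Sigma_0)\le(4b/\theta)^{d+1}\,\Psi(x_{k+1})\le d^{cd}\,\delta .
$$
So at most $d^c$ updates give a matrix adapted to $(x_{k+1},\delta/2)$. The constant $c_1$ in \eqref{eq:adapted} is the same at every stage, so no losses accumulate. This closes the induction.

\smallskip
It remains to prove the second inequality in \eqref{eq:rate}, for which we return to the original coordinates. Let $h=\frac14\,2^{k/(d+1)}(x_k-x_*)$. By \eqref{eq:sections}, $D(x_*,x_*+h)\le\delta_0$, and then $D(x_0,x_*+h)\lesssim\delta_0$ by \eqref{eq:quasi}. By \eqref{eq:sections} again, $\|x_*+h-x_0\|\lesssim r$. Since $\|x_*-x_0\|\le r$, we get $\|h\|\lesssim r$. Theorem~\ref{th:main} is proved. \qed

\section{Some special cases}\label{sec:special}
We first lower the exponent for degree three, and then remove the assumption of strict monotonicity.

\subsection{Cubic maps and convex quartics}
\begin{theorem}\label{th:cubic}
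If $F$ has degree at most three, then the number of Newton steps per stage in Theorem~\ref{th:main} can be reduced to $O(n^{1/4}\log^2(2n))$. If moreover $F=\nabla f$ and $T=\partial\psi$, with $\psi$ proper, closed and convex, then it can be reduced to $O(n^{1/5}\log^2(2n))$.
\end{theorem}

For the second assertion we need a version of Proposition~\ref{pr:accel} with momentum. It is the scheme of Monteiro and Svaiter \cite{MS13} with geometric weights.

\begin{lemma}\label{le:convex}
In the setting of Section~\ref{sec:newton}, suppose that $G=\nabla g$ and $T=\partial\psi$. Then $O(K\ell^2)$ Newton steps produce $w$ with $D_G(w,\bar x)\lesssim\kappa R^2/K^2$.
\end{lemma}
\begin{proof}
Let $\chi:=g+\psi-(g+\psi)(\bar x)\ge0$. Put $A_k=(1-1/K)^{m-k}K^2/\kappa$ for $0\le k\le m$, where $m$ is the least integer with $A_0\le1/\sigma_0$. Then $m\le1+K\log(10^5K^5\Lambda/\kappa)$, which implies $(m+1)K^2\tau^2\le R^2$.

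Obtain $(w_0,u_0)$ from Lemma~\ref{le:cont} with $\lambda=1/A_0$ and $v=z=a$, and set $v_0=a-A_0u_0$. For $k\ge1$ put $y_k=(1-1/K)w_{k-1}+v_{k-1}/K$. Obtain $(w_k,u_k)$ from the same lemma with $\lambda_k=K^2/A_k\ge\kappa$ and $v=z=y_k$, and set $v_k=v_{k-1}-A_ku_k/K$. Let $V_k:=A_k\chi(w_k)+\frac12\|v_k-\bar x\|^2$.

Since $u_0\in\partial\chi(w_0)$,
$$
V_0\le\tfrac12R^2+A_0\langle u_0,w_0-a\rangle+\tfrac12A_0^2\|u_0\|^2\le\tfrac12(R^2+\tau^2).
$$
For $k\ge1$, use the subgradient inequality for $u_k$ at the points $w_{k-1}$ and $\bar x$, with weights $A_{k-1}$ and $A_k/K$. It gives
$$
V_k-V_{k-1}\le A_k\langle u_k,w_k-y_k\rangle+\frac{A_k^2\|u_k\|^2}{2K^2}\le\frac{K^2}2\big(\tau^2-\|w_k-y_k\|^2\big).
$$
Hence $V_k+\frac12K^2\sum_{j=1}^k\|w_j-y_j\|^2\le R^2$. In particular $\|v_k-\bar x\|\le\sqrt2R$. Since $\|w_k-\bar x\|\le\|y_k-\bar x\|+\tau$ and $K\tau\le R/8$, induction gives $y_k,w_k\in B[\bar x,2R]$. So Lemma~\ref{le:cont} does apply at each $k$.

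The error of the $k$th guess is at most $\|w_k-y_k\|+\tau$, and $\gamma\sum_{k=1}^m(\|w_k-y_k\|+\tau)\le\sqrt{2mK}+m$. The total number of steps is therefore $O(K\ell^2)$.

Finally let $h=w_m-\bar x$. Since $-G(\bar x)\in\partial\psi(\bar x)$, Lemma~\ref{le:poly}(c) gives
$$
\frac{D_G(w_m,\bar x)}{2\nu}\le\int_0^1\langle G(\bar x+th)-G(\bar x),h\rangle\,dt\le\chi(w_m)\le\frac{R^2}{A_m}=\frac{\kappa R^2}{K^2}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cubic}]
Take $d=3$, and let $j=1$ in the first case and $j=2$ in the second. We change only Step 2 of Section~\ref{sec:conv}, where we now choose
$$
K:=\Big\lceil\big(21R^4/(n\theta^2)\big)^{1/(3+j)}\Big\rceil=O\big(n^{1/(3+j)}\big),\qquad \kappa:=K^j\theta^2\delta/R^2 .
$$
The formula for $\Lambda$ and the proof of {\bf h2} are unchanged, and $\ell=O(\log(2n))$. Proposition~\ref{pr:accel} for $j=1$, or Lemma~\ref{le:convex} for $j=2$, again gives $D_G(x_{k+1},\bar x)\lesssim\theta^2\delta$. So we only have to check {\bf h1}.

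Let $\|u\|=1$. The polynomial $t\mapsto S_G(y+tu)[v]$ is nonnegative and has degree at most two. Its coefficient $b$ of $t^2$ depends neither on $y$ nor on the averaging. So $b$ is also the coefficient of $t^2$ in $q(t):=S_{F_\Sigma}(x+tu)[v]$. For $t_0=1/(2\sqrt3)$, Lemma~\ref{le:smooth} gives $q(\pm t_0)\le e\,q(0)$. By \eqref{eq:M},
$$
b=6\big(q(t_0)+q(-t_0)-2q(0)\big)\le21\,q(0)\le\frac{21\delta}n\|v\|^2 .
$$
A nonnegative quadratic has nonpositive discriminant, so
$$
|\partial_uS_G(y)[v]|\le2\sqrt{b\,S_G(y)[v]}\le\sqrt{\frac{21\delta}{n\kappa}}\,\big(S_G(y)[v]+\kappa\|v\|^2\big).
$$
By the choice of $K$, the last square root is at most $K^{3/2}/R$.
\end{proof}

\subsection{Maps that are not strictly monotone}
\begin{theorem}\label{th:general}
Let $F$ be a monotone polynomial map of degree at most $d$, and let $T$ be maximal monotone. Let $R_0,L>0$. Suppose that \eqref{eq:ge} has a solution in $B[x_0,R_0]$ and that $\|F'\|\le L$ on $B[x_0,2R_0]$. For $0<\varepsilon\le1$ one can compute $x\in B[x_0,2R_0]$ and $u\in F(x)+T(x)$ with $\|u\|\le\varepsilon LR_0$, using at most
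$$
d^c\,n^{1/3}\log^2(2n)\log(2/\varepsilon)
$$
Newton steps and $d^c\log(2/\varepsilon)$ metric updates. In the two cases of Theorem~\ref{th:cubic}, the exponent $1/3$ can be replaced by $1/4$ and $1/5$.
\end{theorem}
\begin{proof}
The map $\widetilde F(y):=F(y)+\frac12\varepsilon L(y-x_0)$ is strictly monotone. As in the proof of Lemma~\ref{le:cont}, the zero $z$ of $\widetilde F+T$ lies in $B[x_0,R_0]$. We have $D_{\widetilde F}(y,y+h)\ge\frac12\varepsilon L\|h\|^2$ for all $y$ and $h$, and $D_{\widetilde F}(x_0,x_0+h)\le2LR_0^2$ for $\|h\|\le R_0$. So Theorems~\ref{th:main} and~\ref{th:cubic} apply to $\widetilde F$ with $\delta_0=2LR_0^2$ and $r=2R_0/\sqrt\varepsilon$.

If $\xi$ has covariance $r^2I/n$, then $\E\|\xi\|^{d+1}\le(r\sqrt{d+1})^{d+1}$. By \eqref{eq:scale}, $\Phi(x_0,r^2I/n)\le\delta_0\,\E(4+4\|\xi\|/R_0)^{d+1}$. Hence the initialization takes $\lesssim\log(2/\varepsilon)$ updates.

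After $k=O(\log(2/\varepsilon))$ stages we have $\rho:=\|x_k-z\|\le2^{-k/2}r\le\varepsilon R_0/20$. Let $x$ solve $\widetilde F(x_k)+L(x-x_k)+T(x)\ni0$. The resolvent of $T$ is nonexpansive, so $\|x-z\|\le3\rho$. Then $u:=F(x)-\widetilde F(x_k)-L(x-x_k)$ belongs to $F(x)+T(x)$, and
$$
\|u\|\le8L\rho+\tfrac12\varepsilon L(R_0+\rho)\le\varepsilon LR_0 .\qedhere
$$
\end{proof}

\begin{corollary}\label{co:arith}
Fix $d$, and let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. In Theorem~\ref{th:general}, suppose that $T\equiv\{0\}$ and that $F$ has $N$ monomials. Then $x$ is found with
$$
O\big((N+n^\omega)\,n^{1/3}\log^2(2n)\log(2/\varepsilon)\big)
$$
real arithmetic operations, comparisons and square roots. If $F=\nabla f$, then $f(x)-\min f\le3\varepsilon LR_0^2$.
\end{corollary}
\begin{proof}
By Remark~\ref{re:cost}, each Newton step and each metric update costs $O(N+n^\omega)$ operations. The last assertion follows from convexity, since $x$ is within $3R_0$ of a minimizer.
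\end{proof}

\begin{remark}
For a convex polynomial, the cutting-plane method of \cite{JLSW} needs $O((N+n^2)\,n\log(n/\varepsilon))$ operations. Since one can take $\omega<2.38$, the bound of Corollary~\ref{co:arith} is smaller by a power of $n$ for every $N$.
\end{remark}

\section{Final remarks}\label{sec:final}
For monotone polynomial maps, a majorant condition does not have to be assumed. After Gaussian averaging it holds everywhere, in a scalar product that is cheap to maintain. In that scalar product the majorant constant times the distance to the solution, which plays the role of Smale's $\alpha$, is at most $d^{O(1)}\sqrt n$. Up to logarithms, the cost of a stage is the $2/3$ power of this number.

We do not claim that the exponents are optimal. For $\ell_p$ regression with a fixed even $p>4$, the exponent $(p-2)/(3p-2)$ of \cite{AKPS} is smaller than $1/3$, and we do not know whether it holds for all convex polynomials of degree $p$. Our counts assume exact arithmetic and exact Newton steps, so the bit complexity of the method remains to be studied. Finally, the proofs use monotonicity of $F$ on all of $\R^n$, and they do not cover maps that are monotone only on the domain of $T$.

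\end{document}
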